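# Convergence of Parametric Shape Optimization using Rotation Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antunes and Bogosel proved that minimizers among convex bodies whose support functions have a truncated spectral expansion converge, along subsequences, to minimizers among all convex bodies. Their theorem allows a constant width constraint or an inequality constraint. We give a short, self-contained proof. A convex body is averaged over the orthogonal group with the weight $(d+\operatorname{tr}\rho)^n$. Such an average automatically retains convexity and constant width, and the computation of one trace shows that its support function is a polynomial on the sphere.

## 1 Introduction

A problem of the form
$$\min_{K\in\mathcal M}\mathcal G(K),$$
where $\mathcal M$ is a family of convex bodies in $\mathbb R^d$, becomes finite dimensional if the support function of $K$ is required to be a combination of a fixed number of spherical harmonics. This discretization was used by Bayen and Henrion [2], mainly in the plane, and by Antunes and Bogosel [1] in dimensions two and three. It is justified by [1, Theorem 2]: as the number of harmonics grows, every limit point of the discrete minimizers solves the original problem.

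The difficulty lies in approximating an admissible body by admissible bodies with finite expansions, since truncating the expansion of a support function may destroy convexity. In [1] this step is quoted from Schneider [8], [9, Section 3.4]. His construction smooths the support function, adds a ball to make the radii of curvature positive, and then truncates. It relies on the convergence of spherical harmonic series together with their derivatives up to order two.

A second route is taken by Meroni, Miller and Velasco [7], who convolve on the sphere with a non-negative polynomial kernel and also obtain a rate of approximation. The result is visibly a polynomial, but its convexity rests on a theorem of Kiderlen [6, Theorem 1.4], proved through generalized spherical Radon transforms. This is the earlier argument closest to ours.

We average over the orthogonal group instead, so that convexity needs no argument. The ingredients are classical. Rotation means of convex bodies were used by Hadwiger [5]. Convolution on the rotation group, and its relation to convolution on the sphere, are standard tools [4], [10]. Using high powers of a function with a single peak as weights is the idea behind the kernels of Landau and de la Vallée Poussin. The dilation used for the inequality constraint and the final comparison of minimal values follow [1]. Our contribution is the observation that a power of $d+\operatorname{tr}\rho$ does the whole approximation in one step.

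Section 2 fixes the notation, Section 3 contains the proof, and Section 4 examines the hypotheses on the inequality constraint. The results are the following:

- *a direct approximation of convex bodies*, which uses no smoothing step, curvature condition, convergence theorem for harmonic series or Radon transform (Property 1);
- *the convergence theorem of* [1], for its three admissible classes and in every dimension (Theorem 1);
- *the role of two assumptions on the inequality constraint.* In [1] the ambient ball is taken large enough, and the proof uses a homogeneous constraint functional, although the statement of the theorem repeats neither assumption. We state both and show that neither can simply be omitted (Remark 1). Both are unnecessary for all but countably many constraint levels (Property 2).

## 2 Support function parametrization

Let $d\ge2$. A *convex body* is a non-empty compact convex subset $K$ of $\mathbb R^d$, and its support function is
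$$p_K(x)=\max_{y\in K}\,x\cdot y,\qquad x\in\mathbb R^d.$$
We use the following basic facts [9, Sections 1.7 and 1.8]. Support functions are exactly the convex, positively $1$-homogeneous real functions on $\mathbb R^d$. The inclusion $K\subset L$ is equivalent to $p_K\le p_L$. The Hausdorff distance is
$$d_H(K,L)=\max_{u\in\mathbb S^{d-1}}|p_K(u)-p_L(u)|.$$
If $K$ lies in the ball of radius $R$ about the origin, then $p_K$ is $R$-Lipschitz. The body $K$ has *constant width* $w$ if $p_K(u)+p_K(-u)=w$ for all $u\in\mathbb S^{d-1}$.

Fix a closed ball $B$ and let $\mathcal K^d$ be the class of convex bodies contained in $B$. Let $\{\phi_i\}_{i\ge0}$ be an orthogonal basis of $L^2(\mathbb S^{d-1})$ consisting of Laplace–Beltrami eigenfunctions, that is, spherical harmonics, with $\phi_0$ constant. Set
$$\mathcal K^d_N=\{K\in\mathcal K^d:\ p_K|_{\mathbb S^{d-1}}\in\operatorname{span}(\phi_0,\dots,\phi_N)\}.$$

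Call a convex body *polynomial* if its support function agrees on $\mathbb S^{d-1}$ with a polynomial in $d$ variables. On the sphere, every polynomial is a finite linear combination of the $\phi_i$ [11, Chapter IV, Section 2]. Hence a polynomial body contained in $B$ belongs to $\mathcal K^d_N$ for all large $N$.

## 3 Theoretical aspects

### 3.1 Existence of optimal shapes

Let $\mathcal G$ and $\mathcal C$ be real functionals on convex bodies, continuous for $d_H$, and let $w,c>0$. The admissible class $\mathcal M$, assumed non-empty, is one of

- (a) $\mathcal K^d$;
- (b) $\{K\in\mathcal K^d: K\text{ has constant width }w\}$;
- (c) $\{K\in\mathcal K^d:\mathcal C(K)\ge c\}$.

We compare the problem
$$m=\min_{K\in\mathcal M}\mathcal G(K)\tag{1}$$
with its discrete version
$$\min_{K\in\mathcal M\cap\mathcal K_N^d}\mathcal G(K).\tag{2}$$
The Blaschke selection theorem [9, Theorem 1.8.7] says that $\mathcal K^d$ is compact. The class $\mathcal M$ is closed in each case, and $\mathcal K_N^d$ is closed because finite dimensional subspaces of $C(\mathbb S^{d-1})$ are closed. Thus (1) has a solution, and (2) has one whenever its admissible class is non-empty.

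### 3.2 Convergence results

**Property 1.** *Every $K\in\mathcal K^d$ is the Hausdorff limit of polynomial bodies $L_n\in\mathcal K^d$. If $K$ has constant width $w$, the $L_n$ can be taken of constant width $w$.*

*Proof:* A translation adds a linear function to the support function, so we may assume that $B$ is centered at the origin. Let $R$ be its radius. Write $d\rho$ for the Haar probability measure on $O(d)$ and $\|\cdot\|$ for the Frobenius norm. For $\rho\in O(d)$ we have
$$0\le d+\operatorname{tr}\rho=2d-\tfrac12\|\rho-I\|^2.\tag{3}$$
Define
$$p_n(x)=\int_{O(d)}p_K(\rho x)\,d\mu_n(\rho),\qquad d\mu_n(\rho)=\frac{(d+\operatorname{tr}\rho)^n}{Z_n}\,d\rho,\tag{4}$$
where $Z_n>0$ makes $\mu_n$ a probability measure.

*Constraints.* Each function $x\mapsto p_K(\rho x)$ is convex, positively $1$-homogeneous and at most $R|x|$. The same is true of the average $p_n$, which is therefore the support function of a convex body $L_n\subset B$. If $K$ has constant width $w$, averaging the identity $p_K(\rho u)+p_K(-\rho u)=w$ shows that $L_n$ does too.

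*Convergence.* Let $0<\delta<1$, and let $a_\delta>0$ be the Haar measure of $\{\|\rho-I\|<\delta/2\}$. By (3), $Z_n\ge a_\delta(2d-\delta^2/8)^n$. Since $p_K$ is $R$-Lipschitz,
$$d_H(L_n,K)\le R\delta+2R\,\mu_n\{\|\rho-I\|\ge\delta\}\le R\delta+\frac{2R}{a_\delta}\left(\frac{2d-\delta^2/2}{2d-\delta^2/8}\right)^n.$$
Letting $n\to\infty$ and then $\delta\to0$ gives $L_n\to K$.

*The body $L_n$ is polynomial.* Fix $u\in\mathbb S^{d-1}$ and let $H=\{\sigma\in O(d):\sigma u=u\}$, with Haar probability measure $d\sigma$. For $\sigma\in H$, replacing $\rho$ by $\rho\sigma$ changes neither $d\rho$ nor $\rho u$. Making this substitution in (4) and averaging over $H$ gives
$$Z_n\,p_n(u)=\int_{O(d)}p_K(\rho u)\left(\int_H\big(d+\operatorname{tr}(\rho\sigma)\big)^n\,d\sigma\right)d\rho.\tag{5}$$
Given $\rho$, put $t=u\cdot\rho u$ and choose an orthonormal basis with $e_1=u$ and $\rho u=te_1+se_2$. In this basis, let
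$$\gamma=\begin{pmatrix}t&-s\\ s&t\end{pmatrix}\oplus I_{d-2}.$$
Then $\gamma^{-1}\rho\in H$, so $\rho$ may be replaced by $\gamma$ in the inner integral of (5). The elements of $H$ are the matrices $\sigma=1\oplus\tau$ with $\tau\in O(d-1)$, and
$$\operatorname{tr}(\gamma\sigma)=t(1+\tau_{11})+\sum_{i=2}^{d-1}\tau_{ii}.$$
This expression is affine in $t$ and does not involve $s$. Integrating over $\tau$, we find that the inner integral equals $k_n(t)$, where $k_n$ is a polynomial of degree at most $n$ whose coefficients depend only on $n$ and $d$. Finally, $v=\rho u$ is distributed according to the uniform probability measure $dv$ on the sphere, so (5) becomes
$$p_n(u)=\frac1{Z_n}\int_{\mathbb S^{d-1}}p_K(v)\,k_n(u\cdot v)\,dv.$$
The right-hand side is a polynomial in $u$. $\square$

The convergence theorem of [1] follows.

**Theorem 1.** *Let $\mathcal M$ be one of the classes (a), (b), (c). In case (c), assume that $\mathcal C(\eta K)=\eta^\alpha\mathcal C(K)$ for some $\alpha>0$ and all $K$ and $\eta>0$, and that $B$ is large enough to contain a solution of (1) in its interior.*

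*Then (2) has a solution for all large $N$. For any choice of solutions $K_N$, we have $\mathcal G(K_N)\to m$, and the limit of every convergent subsequence of $(K_N)$ solves (1).*

*Proof:* Fix $\varepsilon>0$ and a solution $K^*$ of (1), chosen in the interior of $B$ in case (c). In cases (a) and (b), put $K=K^*$. In case (c), put $K=\eta K^*$, with $\eta>1$ so close to $1$ that $K\subset B$ and $\mathcal G(K)<m+\varepsilon$. In that case $\mathcal C(K)\ge\eta^\alpha c>c$.

Apply Property 1 to $K$. By continuity, in all three cases there is an $n$ such that $L_n\in\mathcal M$ and $\mathcal G(L_n)<m+\varepsilon$. This body is polynomial, so it is admissible in (2) for all large $N$. For these $N$, problem (2) has solutions, and they satisfy
$$m\le\mathcal G(K_N)\le\mathcal G(L_n)<m+\varepsilon.$$
Hence $\mathcal G(K_N)\to m$. Since $\mathcal M$ is closed and $\mathcal G$ is continuous, every limit point of $(K_N)$ solves (1). $\square$

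If the problem posed in all of $\mathbb R^d$ has a solution, the assumption on $B$ holds for every sufficiently large radius. One may also remove $B$ altogether, provided that (1) and (2) have solutions. The proof is the same, with Property 1 applied in any ball containing $K$.

## 4 The inequality constraint

This section is not needed for Theorem 1. It concerns the two assumptions made there in case (c).

**Remark 1.** Neither assumption can be omitted. Let $U$ be the unit ball about the origin, $Q$ a cube inscribed in $U$, and $\mathcal G$ the volume. Suppose that $\mathcal M=\{Q,U\}$. The support function of $Q$ is not smooth on the sphere, so $Q$ lies in no $\mathcal K_N^d$. Thus $K_N=U$ for all $N$, whereas the only solution of (1) is $Q$. This situation occurs, with $c=1$, in both of the following examples.

- Let $B$ be any ball containing $U$, however large, and let
$$\mathcal C(K)=\big(1+\min\{d_H(K,Q),d_H(K,U)\}\big)^{-1}.$$
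This functional is continuous but not homogeneous.

- Let $B=U$ and, with $r=\max_{x\in K}|x|$, let
$$\mathcal C(K)=\max\big\{0,\ r-\min\{d_H(K,rQ),d_H(K,rU)\}\big\}.$$
This functional is continuous and homogeneous of degree one, but the solution $Q$ touches $\partial B$.

Such examples are exceptional.

**Property 2.** *In case (c), with an arbitrary ball $B$, the conclusions of Theorem 1 hold*

1. *for any continuous $\mathcal C$, provided $c$ lies outside an at most countable set depending on $\mathcal G$, $\mathcal C$ and $B$;*
2. *for every $c$ with $\mathcal M\neq\emptyset$, if $\mathcal C$ is the volume or the minimal width.*

*Proof:* 1. The two assumptions served only to find $K\in\mathcal K^d$ with $\mathcal C(K)>c$ and $\mathcal G(K)<m+\varepsilon$. Write $m(c)$ for the value of (1) at level $c$. Such a body exists whenever $c<\max_{\mathcal K^d}\mathcal C$ and $m(\cdot)$ is continuous at $c$: take a solution at a slightly higher level. Since $m(\cdot)$ is non-decreasing, it has at most countably many discontinuities.

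2\. Both functionals are translation invariant, so we may center $B$ at the origin. It is enough to show that the bodies defined by (4) satisfy $\mathcal C(L_n)\ge\mathcal C(K)$, because the proof of Theorem 1 then applies with $K=K^*$. Every width of $L_n$ is an average of widths of $K$, which settles the case of the minimal width.

For the volume, Riemann sums for (4) exhibit $L_n$ as a Hausdorff limit of Minkowski combinations $\sum_j\lambda_j\rho_j^{-1}K$, where $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. The Brunn–Minkowski inequality [3] gives
$$\Big|\sum_j\lambda_j\rho_j^{-1}K\Big|^{1/d}\ge\sum_j\lambda_j\,|\rho_j^{-1}K|^{1/d}=|K|^{1/d},$$
and $|L_n|\ge|K|$ follows by continuity of the volume. $\square$

## 5 Conclusions

The convergence of the spectral discretization follows from the single explicit average (4). Convexity, constant width and inclusion in a ball survive because the weight is non-negative. The expansion of the average is finite because the weight is a polynomial in the trace.
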